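# THE SAMPLE COMPLEXITY OF REPEATED CONVEX REFITTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear recursive feature machines, FOCUSS, and reweighted $\ell_1$ minimization share one design: solve a convex penalized least-squares problem, use the solution to choose the next penalty, and solve again on the same data. We determine how many samples the best such procedure needs. Each penalty may be any convex function, chosen from the earlier fits with unlimited computation, and each problem is solved exactly. For a Gaussian design with $m$ samples and $n$ features, a $k$-sparse unit target with equal magnitudes, and noise level $\sigma$, the threshold for $T$ fits is
$$\frac{m}{1+\sigma^2}+T\log(1+\sigma^{-2})=2k\log(n/k).$$
Above it, some procedure is consistent. Below it, every procedure returns an estimate almost orthogonal to the target. The result holds for $k=o(n)$ and $T\le m$ when $\sigma$ is bounded and both $T$ and $\log(1+\sigma^{-2})$ are $o(k\log(n/k))$. As the noise vanishes, it gives the whole trade-off between the Lasso threshold and the information-theoretic threshold. In particular, unless the number of rounds is very large, no reweighting rule finds the relevant coordinates from fewer samples than the minimum-norm estimate does. We also find the optimal error for unequal magnitudes and extend the lower bound to noiseless, approximately sparse targets.

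## 1 INTRODUCTION

A feature-learning method fits a predictor, changes its view of which inputs matter, and fits again. In sparse linear regression this loop appears as FOCUSS, iteratively reweighted least squares (IRLS), and the linear recursive feature machine, lin-RFM (Gorodnitsky & Rao, 1997; Daubechies et al., 2010; Radhakrishnan et al., 2025). With weighted $\ell_1$ penalties it becomes reweighted $\ell_1$ minimization and multi-stage convex relaxation (Candès et al., 2008; Zhang, 2010). A common motivation is the hope that a sequence of convex problems can succeed with fewer samples than a single one.

Anonymous (2026) separates two tasks inside this loop. The minimum-norm estimate $a=X^\dagger y$ *finds* the relevant coordinates from order $k\log n$ samples, while one reweighting step with a fixed power needs polynomially more to *use* them. That paper leaves open several updates on the same data, the logarithmic factor, and unequal magnitudes. Its separation also raises a question about all such methods. Do later fits find anything that the first one missed, and how many fits does it take to save a sample?

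Following one update rule cannot answer this, because another rule might do better. We therefore allow every rule. A procedure may choose any convex penalty from everything it has seen, and it receives the exact minimizer. We assume no smoothness, separability, or bound on conditioning, so a fit cannot simply be replaced by a few gradient steps.

The answer is an exchange rate. A sample contributes $\frac1{2(1+\sigma^2)}$ nats, a fit contributes $\frac12\log(1+\sigma^{-2})$ nats, and estimation becomes possible when the total passes the support entropy $k\log(n/k)$. For example, take $k=\sqrt n$, $\sigma=1/n$, and $m=k\log(n/k)$, half the usual threshold. Then $(1+o(1))k/4$ fits are necessary and sufficient.

**Contributions.**

- Matching upper and lower bounds, including the constant, for all adaptive sequences of convex fits on one dataset (Theorems 2 and 3).
- Optimality of the minimum-norm ranking among all procedures with a moderate number of rounds (Corollary 7).
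- Two tools for reused data: the exact conditional law of the design after adaptive convex fits, and a scale-free path showing that a fit cannot jump toward the target (Propositions 4 and 6).
- The optimal error for unequal magnitudes, and a lower bound for noiseless observations of approximately sparse targets (Section 4).

### 1.1 Relation to Existing Analyses

**Prescribed iterations.** Kaushik et al. (2024) analyze reweighted least squares with fresh batches. With reused data, Celentano et al. (2025) derive state evolution for smooth, strongly convex–concave updates, Cui & Lu (2026) treat iterated risk minimization, and Cheng et al. (2026) compare lin-RFM with its population trajectory. These works describe a given iteration. We optimize over all rules and let the number of rounds be almost linear in $m$.

**Lower bounds for classes of algorithms.** The closest results are those of Celentano & Montanari (2022), for one symmetric convex penalty, and Celentano et al. (2020), for a bounded number of first-order steps. Both work in the proportional limit. Our class contains both kinds of estimator, and we work with $k=o(n)$. In that regime, overlap gaps (Gamarnik & Zadik, 2022) and low-degree testing bounds (Bandeira et al., 2022) suggest hardness at the scale $k\log(n/k)$, although the information-theoretic threshold can be far lower (Reeves et al., 2019). Neither technique bounds the exact solutions of adaptively chosen convex programs. Simchowitz et al. (2018) prove matrix–vector query lower bounds for a spiked matrix. Like them, we track the overlap between the target and the span of the queries.

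**Borrowed techniques.** Gaussian conditioning on iterates is due to Bolthausen (2014). The change of variables for a randomly tilted convex program is a Kac–Rice computation, also used in objective perturbation (Chaudhuri et al., 2011). Our extraction of a spread subfamily follows Alweiss et al. (2021) and Kupavskii & Zakharov (2024), and we use Maurey's sampling argument (Pisier, 1981). The thresholding upper bounds follow familiar lines (Fletcher et al., 2009; Joseph & Barron, 2014), and Takeuchi (2024) obtains related thresholds for message passing. The main novelty is the converse.

## 2 PROCEDURES AND STATISTICAL SETTING

Let $X\in\mathbb R^{m\times n}$ and $\xi\in\mathbb R^m$ have independent $N(0,1)$ entries, and let $y=X\beta+\sigma\xi$. Fix magnitudes $\theta_1\ge\dots\ge\theta_k>0$ with $\sum_i\theta_i^2=1$. The target $\beta$ carries them on a uniformly random support $S$, in random order and with random signs. All parameters are known. Lower bounds for this prior imply lower bounds for the worst fixed target.

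A *fit* with a closed proper convex penalty $R:\mathbb R^n\to(-\infty,\infty]$ is a solution of
$$\min_b\ \tfrac12\|y-Xb\|^2+R(b)\qquad\text{or}\qquad \min_{b:\,Xb=y}R(b).\tag{1}$$
A *procedure with $T$ fits* starts from $y$ and $X^\top y$. In round $t$ it chooses $R_t$ and one of the two forms, as a measurable function of its history and an independent seed. It then receives
$$b_t,\qquad y-Xb_t,\qquad X^\top(y-Xb_t).$$
The minimum must be finite and attained almost surely. Ties go to the minimizer nearest a point named by the procedure. The output $\widehat\beta$ is any measurable function of the final history and the seed.

**Exact algorithmic correspondences.** Quadratic penalties give FOCUSS, IRLS, and lin-RFM, with any powers, floors, ridge terms, and diagonal or full feature matrices. Weighted $\ell_1$ penalties give Lasso and its reweighted versions. The indicator of a coordinate subspace gives a restricted refit, as in orthogonal matching pursuit. The indicator of a point returns the gradient at that point, which covers iterative thresholding and approximate message passing for the squared loss.

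**Notation and assumptions.** Put
$$k_{\rm eff}=\theta_1^{-2},\qquad L=k_{\rm eff}\log(n/k),\qquad s=\frac1{1+\sigma^2},\qquad \kappa=\log(1+\sigma^{-2}).$$
For equal magnitudes, $k_{\rm eff}=k$. Throughout, $n/k\to\infty$ and, for an arbitrary constant $A$,
$$k_{\rm eff}\ge k/A,\qquad 0<\sigma\le A,\qquad m\le AL,\qquad T=o(L),\qquad \kappa=o(L).\tag{2}$$
The numbers $\delta,\varepsilon\in(0,1)$ are fixed. Norms are Euclidean or operator norms unless marked, and $P_V$ is the orthogonal projector onto $V$. A *part* of a vector is obtained by setting some of its entries to zero. For a part $w$ of $\beta$, each entry of $y-Xw$ has variance $v_w=1+\sigma^2-\|w\|^2$. We write $\mathbb P$ for the model above and $\mathbb Q$ for the model in which $X$ and $y$ keep their marginal laws but are independent.

## 3 SAMPLE COMPLEXITY OF $T$ FITS

We begin with what the first fit finds.

**Theorem 1 (Ranking by the first fit).** *For equal magnitudes and $sm\ge(2+\delta)L$, the $k$ largest entries of $|X^\dagger y|$ include all but $o(k)$ elements of $S$, with probability tending to one.*

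**Theorem 2 (Upper bound).** *For equal magnitudes, suppose $T\le m$ and $sm+\kappa T\ge(2+\delta)L$. Some procedure with at most $T$ fits has $\|\widehat\beta-\beta\|\to0$ in probability.*

**Proof mechanism.** After a rotation of the rows, $T$ univariate fits expose $T$ complete samples and the marginal correlations of the other $m-T$. The correlations cut the list of possible targets to about $e^{L-sm/2}$. Each complete sample cuts it by a further factor $e^{\kappa/2}$. Appendix A proves both theorems.

Our main result is that no choice of penalties does better.

**Theorem 3 (Lower bound).** *Suppose*
$$sm+\kappa T\le(2-\delta)L.\tag{3}$$
*There is $c=c(A,\delta,\varepsilon)>0$ such that, for all large $n$, every procedure with $T$ fits satisfies*
$$\mathbb P\{|\langle\widehat\beta,\beta\rangle|>\varepsilon\|\widehat\beta\|\}\le e^{-cL}.$$

**Why further fits fail.** The proof has three steps. We identify what the fits reveal about $X$. We then show that their span almost never has a small positive overlap with $\beta$. Finally, convexity forces any route to a large overlap through this forbidden range.

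Call a procedure *regular* if each fit solves
$$\nabla R_t(b)+X^\top(Xb-y)=\zeta_t,\tag{4}$$
where $R_t$ is determined by the history, is strongly convex, and has a Lipschitz gradient, and the $\zeta_t$ are independent nondegenerate Gaussian vectors. Once its seed is fixed, every procedure is a limit of regular ones (Lemma 11). None of our bounds depends on the size of $\zeta_t$ or the conditioning of $R_t$.

**Proposition 4 (Conditioning on convex fits).** *For a regular procedure with history $H$, put*
$$V=\operatorname{span}(b_1,\dots,b_T),\qquad U=\operatorname{span}(y)+XV,\qquad Z=(I-P_U)X.$$
*Then $H$ determines $P_UX$, and $ZP_V=0$. Under $\mathbb Q$, the law of $Z$ given $H$ is the standard Gaussian law on linear maps $V^\perp\to U^\perp$, reweighted by*
$$F(Z)=\prod_{t\le T}\det(M_t+Z^\top Z),$$
*where the matrices $M_t\succ0$ are determined by $H$. Under $\mathbb P$, given $H$ and $\beta$, there is an additional weight $\exp(-\|Z\beta\|^2/2\sigma^2)$.*

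*Proof.* The left side of (4) is a bi-Lipschitz bijection of $\mathbb R^n$. Let $p_t$ be the density of $\zeta_t$. By change of variables, the density of $(b_1,\dots,b_T)$ given $(X,y)$ is
$$\prod_t p_t\big(\nabla R_t(b_t)+X^\top(Xb_t-y)\big)\,\det\big(\nabla^2R_t(b_t)+X^\top X\big),$$
where the Hessians exist almost everywhere. Fix $y$ and the $b_t$. The rest of the history is equivalent to $XP_V$ and $P_UX$. These determine every $R_t$ and every factor $p_t$. Conditioning a standard Gaussian $X$ first on $XP_V$ and then on $P_UX$ leaves $Z$ standard Gaussian on the stated space. Only the determinants remain as weights, with $M_t=\nabla^2R_t(b_t)+X^\top P_UX$. Under $\mathbb P$ the joint density also contains $\exp(-\|y-X\beta\|^2/2\sigma^2)$, and $(I-P_U)(y-X\beta)=-Z\beta$. □

Thus an exact convex fit acts like a pair of matrix–vector products, up to one determinant. Along any rank-one change of $Z$ that determinant is quadratic, whatever the penalty. Appendix B uses this fact to prove the next statement.

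**Proposition 5 (A forbidden range of overlaps).** *Assume (3), and let $\varepsilon$ be small enough in terms of $\delta$. There is $c=c(A,\delta,\varepsilon)>0$ such that, for all large $n$, every procedure with $t\le T+1$ fits satisfies*
$$\mathbb P\big\{b_1,\dots,b_t\text{ are linearly independent and }\ \varepsilon<\|P_{\operatorname{span}(b_1,\dots,b_t)}\beta\|<3\varepsilon\big\}\le e^{-cL}.$$

This does not yet prevent a single fit from jumping over the range. Exhaustive search makes exactly such a jump. To rule it out for a convex fit, we confine the fit to a cone and open the cone gradually. Cones have no preferred scale, so no condition number enters.

**Proposition 6 (A convex fit cannot jump).** *Let $f$ be differentiable and strongly convex, with minimizer $b^V$ on a subspace $V$. Put $\Pi=I-P_V$, and let $e\in V^\perp$ be a unit vector with $\langle\nabla f(b^V),e\rangle<0$. For $0<c<1$, let $b^c$ minimize $f$ on the convex cone*
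$$K_c=\{b:\langle e,b\rangle\ge c\|\Pi b\|\}.$$
*Then $\Pi b^c\ne0$. The directions $v^c=\Pi b^c/\|\Pi b^c\|$, with $v^1=e$, satisfy $\langle v^c,v^{c'}\rangle\ge c'/c$ whenever $0<c'<c\le1$.*

*Proof.* Each cone contains the ray $b^V+\mathbb R_+e$, so $f(b^c)<f(b^V)$ and $b^c\notin V$. The inequality is immediate if $c=1$ or $b^c=b^{c'}$. Otherwise $f(b^{c'})<f(b^c)$, and convexity gives $\langle\nabla f(b^c),b^{c'}-b^c\rangle<0$. The point $e$ is strictly feasible, so the optimality conditions give $\nabla f(b^c)=\lambda(e-cv^c)$ with $\lambda\ge0$, and $\langle\nabla f(b^c),b^c\rangle=0$. Hence $c\langle v^c,v^{c'}\rangle>\langle e,v^{c'}\rangle\ge c'$. □

*Proof of Theorem 3.* We may take $\varepsilon$ small and fix the seed. Make $\widehat\beta$ fit number $T+1$ by using the indicator of $\{\widehat\beta\}$ as the penalty. The event in the theorem is open in $\widehat\beta$, so by Lemma 11 it suffices to treat regular procedures. Their fits are almost surely linearly independent. Let $V_t$ be the span of the first $t$ fits, and define
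$$E_t=\{\|P_{V_{t-1}}\beta\|\le\varepsilon<\|P_{V_t}\beta\|\}.$$
The event in the theorem implies $E_t$ for some $t\le T+1$.

Fix $t$. Let $V=V_{t-1}$, and let $f$ be the objective of round $t$, including the term $-\langle\zeta_t,b\rangle$. Draw $e$ uniformly from the unit sphere of $V^\perp$. The vector $g=-\nabla f(b^V)$ lies in $V^\perp$, and $\langle g,\Pi b_t\rangle>0$ by convexity. Two half-spaces whose normals form an acute angle share at least a quarter of the sphere. Since $\dim V^\perp\sim n$, with conditional probability at least $1/5$,
$$\langle e,g\rangle>0,\qquad \langle e,b_t\rangle\ge\|\Pi b_t\|/n,\qquad|\langle e,\beta\rangle|\le\varepsilon.\tag{5}$$

Let $c_j=(1-\varepsilon^2/2)^j$, and let $J=O(\varepsilon^{-2}\log n)$ be the first index with $c_J\le1/n$. Suppose $E_t$ and (5) hold. Then $b^{c_J}=b_t$. By Proposition 6, consecutive directions $v^{c_j}$ are within distance $\varepsilon$, and so are consecutive values of
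$$h_j=\big(\|P_V\beta\|^2+\langle v^{c_j},\beta\rangle^2\big)^{1/2}.$$
We have $h_0<2\varepsilon$ and $h_J>\varepsilon$. The first $j\ge1$ with $h_j>\varepsilon$ therefore has $h_j<3\varepsilon$.

For each fixed $j$, adding the indicator of $K_{c_j}$ to the penalty of round $t$ defines a procedure with $t$ fits, whose seed supplies $e$ and the $\zeta_i$. Its overlap is $h_j$. Proposition 5 gives $\mathbb P(E_t)\le5Je^{-cL}$. Sum over $t$ and use $T+\log n=O(L)$. □

Table 1: Sample sizes for equal magnitudes, with $L=k\log(n/k)$.

| Estimator or class | Sample size | Source |
|---|---|---|
| One step with fixed power $q$, noiseless | $(nk^q)^{1/(q+1)}$, up to logarithms | Anonymous (2026) |
| Top-$k$ selection from $X^\dagger y$ | $2(1+\sigma^2)L$ | Theorems 1 and 3 |
| Best procedure with $T\le m$ fits | $(1+\sigma^2)(2L-\kappa T)$ | Theorems 2 and 3 |
| All estimators, very sparse binary target, low noise | $2L/\kappa$ | Reeves et al. (2019) |

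### 3.1 The First Fit Already Reaches the Threshold

**Corollary 7 (The cost of improving on the first fit).** *Consider equal magnitudes.*

1. *If $\kappa T=o(L)$, the threshold is $m=2(1+\sigma^2)L$. A fixed factor above it, $X^\dagger y$ ranks almost all of the support first. A fixed factor below it, no procedure with $T$ fits attains nonvanishing correlation with $\beta$.*
2. *If $\sigma\to0$ and $m\sim2\gamma L$ with $0<\gamma<1$, the number of fits needed for consistency is $(2+o(1))(1-\gamma)L/\kappa$.*

*Proof.* The first claim combines Theorems 1 and 3. In the second, $\kappa\to\infty$, so the stated number of fits is $o(L)$ and is below $m$. Apply Theorems 2 and 3 on either side of it. □

In the first regime, reweighting can turn the initial ranking into an accurate fit, but it cannot lower the sample size at which the support is found. At fixed noise and a fixed factor below the threshold, Theorem 3 excludes every $T=o(L)$. This order cannot be improved whenever estimation is possible at all, because $m$ univariate fits reveal all of $X$.

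## 4 UNEQUAL MAGNITUDES AND APPROXIMATE SPARSITY

For unequal magnitudes, later fits do help to find coordinates: removing the large entries lowers the interference that hides the small ones. The next theorem shows that this is their only benefit. Put
$$\tau_j=\sum_{i\ge j}\theta_i^2,\qquad m_j=\frac{2(\sigma^2+\tau_j)}{\theta_j^2}\log(n/k),$$
with $\tau_{k+1}=0$. The index $j$ may depend on $n$.

**Theorem 8 (Optimal error for a magnitude profile).** *The following hold with probability tending to one.*

1. *If $j\ge2$ and $m\ge(1+\delta)\max_{i<j}m_i$, some procedure with $O(\delta^{-1}\log(2/\varepsilon))$ fits has $\|\widehat\beta-\beta\|^2\le\tau_j+\varepsilon$.*
2. *If $m\le(1-\delta)m_j$ and $\kappa T=o(L)$, any given procedure with $T$ fits has $\|\widehat\beta-\beta\|^2\ge\tau_j-\varepsilon$.*

Up to the slack $\delta$, the best squared error is therefore $\tau_j$ for the first $j$ with $m_j>m$. If the magnitudes have a bounded ratio and $\sigma\to0$, the threshold for consistency is
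$$2\log(n/k)\,\max_j\ \tau_j/\theta_j^2.$$
This maximum lies between the parameters $k_{\rm eff}$ and $\mu=\theta_k^{-2}$ that govern the one-step lower and upper bounds of Anonymous (2026).

Some departure from an exactly discrete, noiseless model is necessary for Theorem 3. If $\sigma=0$, the single equation $\langle X^\top y,\beta\rangle=\|y\|^2$ almost surely identifies $\beta$ among its finitely many possible values. The departure can be tiny, since any bounded $\sigma$ with $(T+1)\kappa=o(L)$ leaves the full threshold in place. It can also lie in the target.

**Corollary 9 (Noiseless observations with a dense tail).** *Let $y=X(\beta+\sigma z)$, where $z\sim N(0,I_n/n)$ is independent of $(X,\beta)$. Under (3), every procedure with $T$ fits has $|\langle\widehat\beta,\beta\rangle|\le\varepsilon\|\widehat\beta\|$ with probability tending to one.*

Appendix C proves both results.

## 5 DISCUSSION AND LIMITATIONS

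Repeated convex fitting saves samples in two ways. A few rounds peel off entries of different sizes. For equal magnitudes, each round is worth one fully observed sample, and the choice of penalty cannot raise this value. These conclusions need no complexity-theoretic assumption.

The model limits how the design is accessed. It does not count a change of loss, a fit on a subset of rows, or the diagonal of an inverse matrix as a single query. The lower bound is therefore not a statement about all polynomial-time algorithms. Conversely, the procedure in Theorem 2 uses exhaustive search when $m$ is below $2(1+\sigma^2)L$. All results are asymptotic and assume an isotropic Gaussian design. We report no experiments.

The main open case is fixed noise with $T$ proportional to $m$. There our bound on the determinants in Proposition 4 loses a factor $e^{\Theta(L)}$, so we obtain the order of the number of rounds but not its constant. Correlated designs, and exactly sparse noiseless targets with continuous magnitudes, also remain open.

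## A GAUSSIAN BOUNDS AND THE UPPER THEOREMS

For a $p\times q$ standard Gaussian matrix with $p\ge q$, each of the bounds $\sigma_{\max}\le\sqrt p+\sqrt q+u$ and $\sigma_{\min}\ge\sqrt p-\sqrt q-u$ fails with probability at most $e^{-u^2/2}$ (Vershynin, 2012). Take $u^2=2\ell\log(en/\ell)+2\ell+6L$ and sum over column sets of size $\ell$. With probability at least $1-e^{-3L}$,
$$\|X_J\|\le\sqrt{2\ell\log(en/\ell)}+C(\sqrt\ell+\sqrt L)\quad\text{for all }\ell\ge1\text{ and }|J|=\ell.\tag{6}$$
In particular, $\|Xz\|\le C\sqrt L\|z\|$ for all $3k$-sparse $z$.

**Lemma 10 (Residual correlations).** *Suppose $m\ge L$. With probability tending to one, uniformly over parts $w$ of $\beta$,*
$$w+X^\top(y-Xw)/m=\beta+e+e',$$
*where $e_S=0$, $\|e\|_\infty^2\le(2+o(1))v_w\log(n/k)/m$, and $\|e'\|=o(1)$.*

*Proof.* Since $k/m\to0$, all singular values of $[X_S\ \xi]/\sqrt m$ tend to one. This gives the claim on $S$, and also $\|y-Xw\|^2=(1+o(1))mv_w$. Given $(\beta,X_S,\xi)$, the coordinates outside $S$ equal $\|y-Xw\|g/m$ for a standard Gaussian $g$. Obtain $e$ by clipping $g$ at $\pm\lambda$, where $\lambda^2=2\log(n/k)$. The norm of the amount removed is a 1-Lipschitz function of $g$, with second moment at most $ne^{-\lambda^2/2}=k$. Gaussian concentration makes it $o(\sqrt L)$ for all $2^k$ parts at once. □

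*Proof of Theorem 1.* Lemma 10 with $w=0$ gives $X^\top y/m=\beta+e+e'$, with $\|e\|_\infty\le(1-c)/\sqrt k$ for some $c>0$. Since $m/n\to0$, we have $n(XX^\top)^{-1}y=y+o(\|y\|)$. By (6), $(n/m)X^\dagger y$ differs from $\beta+e$ by $o(1)$ in norm on every set of $2k$ coordinates. Pair each missed active coordinate with a selected inactive one. Each pair requires a total perturbation of at least $c/\sqrt k$, so there are $o(k)$ pairs. □

*Proof of Theorem 2.* If $sm\ge(2+\delta/2)L$, the preceding argument applies to $X^\top y$. Its signs on its $k$ largest entries, divided by $\sqrt k$, are consistent. Otherwise,
$$\kappa T/2\ge(L-sm/2)_++\delta L/4.\tag{7}$$
By (2), this forces $T\to\infty$ and $\sigma\to0$.

Let $J=\{1,\dots,T\}$, and fit $y$ on each column in $J$ separately. The coefficients are almost surely nonzero, so these fits reveal $X_J$ and $X^\top X_J$. With $P$ the projector onto the range of $X_J$, the procedure knows $PX$ and $X^\top(I-P)y$. Given $X_J$, the pairs $(PX_{J^c},P\xi)$ and $((I-P)X_{J^c},(I-P)\xi)$ are independent Gaussian arrays with $T$ and $m'=m-T$ effective rows. Also $\mathbb E\|\beta_J\|^2=T/n\to0$.

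Fix a small $\eta>0$. If $m'<\eta L$, put $\mathcal N=[n]$. Otherwise put
$$h=\frac{X^\top(I-P)y}{\|(I-P)y\|},\qquad\lambda^2=\frac{(1-\eta)sm'}k,\qquad\mathcal N=\{j:|h_j|\ge\lambda\}.$$
As in Lemma 10, $\|h_S/\sqrt{sm'}-\beta_S\|\to0$, so $\mathcal N$ misses $o(k)$ active coordinates. The entries of $h$ vanish on $J$ and are standard Gaussian outside $S\cup J$. Markov's inequality gives $|\mathcal N|\le k+(n/k)^\eta ne^{-\lambda^2/2}$ with probability tending to one.

Call a possible target a *candidate* if at most $\eta k$ of its nonzero entries lie outside $\mathcal N$ and at most $\eta k$ lie in $J$. In either case, with probability tending to one, $\beta$ is a candidate and the number of candidates is at most
$$\exp\{(L-sm/2)_++O(\eta L)\}.$$

Return any candidate $b$ with $\|P(y-Xb)\|\le2\sigma\sqrt T$. The target passes this test with probability tending to one. For $\eta$ small, a candidate with $\|b-\beta\|\ge\varepsilon$ has $\|(b-\beta)_{J^c}\|\ge\varepsilon/2$. The list is conditionally independent of $PX_{J^c}$. Bounding the Gaussian density by its maximum, such a candidate passes with probability at most $(C\sigma/\varepsilon)^T=e^{-\kappa T/2+o(L)}$. By (7), a union bound excludes all of them. Finally, let $\varepsilon$ and $\eta$ decrease slowly. □

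## B PROOF OF THE LOWER BOUND

**Lemma 11 (Reduction to regular procedures).** *Fix $m,n$ and a procedure with a fixed seed. There are regular procedures with the same number of fits whose fits converge in probability to those of the given procedure.*

*Proof.* Let $R^\lambda$ be the Moreau envelope of a penalty $R$, and let $b^0$ be the point used to break ties. Consider the first problem in (1) with penalty
$$\lambda'\big(R^\lambda(b)+\lambda''\|b-b^0\|^2\big).$$
This penalty is strongly convex and has a Lipschitz gradient. Take $\lambda\downarrow0$, then $\lambda'\downarrow0$ for an interpolating fit (otherwise keep $\lambda'=1$), and then $\lambda''\downarrow0$. The minimizer converges to the original fit. The three limits are the standard ones for increasing envelopes, the quadratic penalty method, and Tikhonov regularization.

Now induct on the round. Let $H$ be the true history before the round and $\mathcal D=(X,y)$ the data. For suitable fixed parameters, the smoothed fit $G(H,\mathcal D)$ is arbitrarily close in probability to the true fit. The map $h\mapsto G(h,\cdot)$ is measurable into the separable space of continuous functions with locally uniform convergence. Hence there is a finitely valued map $q$ on histories such that $G(q(H),\mathcal D)$ is also arbitrarily close in probability. Approximating its level sets by finite unions of boxes, we may assume that their boundaries are null for the law of $H$.

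By induction, regular procedures have histories $H'\to H$ in probability, so $q(H')=q(H)$ with probability tending to one. Let them use the smoothed penalty indexed by $q(H')$. Adding $\zeta_t$ moves the solution by at most $\|\zeta_t\|/(2\lambda'\lambda'')$, and we may take its variance arbitrarily small. □

**Block priors.** Choose $k$ disjoint blocks of coordinates of a common size $N\ge n/(2k)$. Place $\pm\theta_i$ at a uniform position in block $i$, independently over $i$. With uniformly random blocks this reproduces the prior of Section 2. We prove Proposition 5 for arbitrary fixed blocks, so Theorem 3 also holds for every such *block prior*.

For $I\subset[k]$, let $\pi_I$ be the law of the part of $\beta$ in the blocks indexed by $I$, and write $\pi=\pi_{[k]}$. Below, (3) holds, the procedure is regular with at most $T+1$ fits, and $d=\dim U\le T+2$. Implied constants depend only on $A$ and $\delta$. The small constant $\eta$ is chosen last, before $n\to\infty$, and $c$ may depend on it.

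Use the notation of Proposition 4, and put
$$\Pi=I-P_V,\qquad x=\|P_V\beta\|^2,\qquad D=1+\sigma^2-x.$$
Without the weight $F$, the rows of $Z$ in an orthonormal basis of $U^\perp$ are independent $N(0,\Sigma)$. Here $\Sigma=\Pi$ under $\mathbb Q$, and $\Sigma=\Pi-\Pi\beta\beta^\top\Pi/D$ under $\mathbb P$.

**Lemma 12 (The effect of the determinants on one direction).** *Under either conditional law, fix $v$ with $v^\top\Sigma v>0$, and let $g=Zv/\sqrt{v^\top\Sigma v}$. For $0<\rho\le1/4$, the density of $g$ relative to the standard Gaussian law on $U^\perp$ is at most*
$$\rho^{-(T+1)}e^{\rho(m+\|g\|^2)}.$$
*Consequently, $\|g\|^2\le m+\eta L$ outside probability $e^{-cL}$.*

*Proof.* Before reweighting, $Z=Z_0+gu^\top$ for a fixed vector $u$ and a matrix $Z_0$ independent of $g$. Condition on $Z_0$. By Cauchy–Binet, $\det(M_t+Z^\top Z)$ is the sum of the squared maximal minors of $M_t^{1/2}$ stacked on $Z$. Each minor is affine in $g$. Thus $F$ is a sum of squares of polynomials $p(g)$ of degree at most $T+1$.

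Expand $p$ in the orthonormal Hermite polynomials $h_\nu$. Cauchy–Schwarz and Mehler's formula give
$$\frac{p(g)^2}{\mathbb Ep^2}\le\rho^{-(T+1)}\sum_\nu\rho^{|\nu|}h_\nu(g)^2=\rho^{-(T+1)}(1-\rho^2)^{-(m-d)/2}e^{\rho\|g\|^2/(1+\rho)}.$$
The same bound holds for $F/\mathbb EF$, which proves the first claim. For the second, bound $\mathbb Ee^{\lambda\|g\|^2}$ using $\rho=\lambda^2$. The tail probability is at most $\exp\{-\lambda\eta L+O(\lambda^2L)+o(L)\}$. Take $\lambda$ small. □

The next lemma controls the likelihood of the history. For a part $w$ of a possible target $\beta$, define
$$\Lambda(w)=\Big(\frac{1+\sigma^2}{v_w}\Big)^{d/2}\exp\Big\{\frac{s\|y\|^2}2-\frac{\|P_U(y-Xw)\|^2}{2v_w}\Big\},\qquad\Gamma(\beta)=e^{mx/(2D)}.$$
Both functions are determined by $H$.

**Lemma 13 (Likelihood bounds).** *Let $\ell_\beta$ be the likelihood ratio of the data under a fixed target $\beta$ against $\mathbb Q$. Then*
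$$\mathbb E_{\mathbb Q}[\ell_\beta\mid H]\le e^{O(\eta L)}\Lambda(\beta)\Gamma(\beta).\tag{8}$$
*If $\varepsilon$ is small in terms of $\delta$, then outside $\mathbb P$-probability $e^{-cL}$, the condition $x\le9\varepsilon^2$ implies*
$$\log\big(\Lambda(w)\Gamma(\beta)\big)\le(1-\delta/3)\|w\|^2L+2m\|P_V(\beta-w)\|+2\eta L\tag{9}$$
*for every part $w$ of $\beta$.*

*Proof.* We have $\ell_\beta=\Lambda(\beta)(1+\sigma^{-2})^{(m-d)/2}e^{-\|Z\beta\|^2/2\sigma^2}$. Under $\mathbb Q$, write $Z\beta=\sqrt{1-x}\,g$. Lemma 12 with $\rho=\eta$ and a Gaussian integral give
$$\mathbb E_{\mathbb Q}[\ell_\beta\mid H]\le e^{O(\eta L)}\Lambda(\beta)\Big(\frac{1+\sigma^2}{D-2\eta\sigma^2}\Big)^{(m-d)/2}.$$
Since $\sigma^2\le D$ and $(1+\sigma^2)/D=1+x/D$, this proves (8).

For (9), apply chi-square tail bounds and Lemma 12 under $\mathbb P$ to the $2^k=e^{o(L)}$ parts. Outside probability $e^{-cL}$, all of them satisfy
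$$s\|y\|^2\le m+\eta L,\qquad \frac{\|y-Xw\|^2}{v_w}\ge m-\eta L,\qquad\|Zw\|^2\le(m+\eta L)\,w^\top\Sigma w.$$
Put $z=\beta-w$ and $\omega=\|w\|^2$, so that $\langle\beta,z\rangle=\|z\|^2=1-\omega$. The formula for $\Sigma$ gives
$$w^\top\Sigma w=\min_{\lambda\in\mathbb R}\big\{\|\Pi(\lambda\beta-z)\|^2+(1-\lambda)^2\sigma^2\big\}\le\min_\lambda\big\{\lambda^2D-2\lambda(v_w-\langle P_V\beta,z\rangle)+v_w\big\}.$$
Taking $\lambda=0$ and $\lambda=v_w/D$ yields
$$\frac{w^\top\Sigma w}{v_w}\le\min\Big\{1,\ \frac{\omega-x+2\|P_Vz\|}D\Big\}.$$
Also $\|P_U(y-Xw)\|^2=\|y-Xw\|^2-\|Zw\|^2$, and convexity gives $\log((1+\sigma^2)/v_w)=-\log(1-s\omega)\le\omega\kappa$. Combining these bounds,
$$\log\big(\Lambda(w)\Gamma(\beta)\big)\le\frac\omega2\Big(\frac mD+\kappa d\Big)+\frac mD\|P_Vz\|+2\eta L.$$
Finally, $m/D\le sm/(1-9\varepsilon^2)$ and $\kappa d\le\kappa T+o(L)$. Condition (3) gives (9). □

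To sum (8) over targets, we split each target into a common part and a dispersed remainder. Call a probability measure $\nu$ on the support of $\pi_I$ *spread* if
$$\nu\{z:w\text{ is a part of }z\}\le N^{-\eta\|w\|_0}\quad\text{for every }w.$$

**Lemma 14 (Spread vectors avoid small subspaces).** *Uniformly over spread measures $\nu$ and subspaces $W$ of dimension at most $k\log^2N$,*
$$\nu\{\|P_Wz\|>\eta\}=o(1).$$

*Proof.* Fix a small $\gamma>0$ and put $\ell=\lceil\gamma k\rceil$. Let $J$ be a set of coordinates whose size is at most a constant times $k\log^2N$. The probability that $z$ has at least $\ell$ nonzero entries in $J$ is at most $(2e|J|/(\ell N^\eta))^\ell$. Squared entries are at most $A/k$, so for large $N$,
$$\nu\{\|z_J\|^2>A\gamma\}\le N^{-\eta\gamma k/2}.\tag{10}$$

Put $P=P_W$, $q=\eta\gamma/12$, and $J_0=\{j:P_{jj}>q\gamma^2/3\}$. Since $\operatorname{tr}P\le k\log^2N$, bound (10) applies to $J_0$. Let $z'$ be the part of $z$ outside $J_0$. Keep each entry of $z'$ independently with probability $q$ and divide by $q$, obtaining $\tilde z$. Then
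$$\mathbb E\|P(\tilde z-z')\|^2\le\gamma^2/3,\qquad\mathbb E\|\tilde z\|_0\le qk.$$
By Markov's inequality, some outcome has $\|P(\tilde z-z')\|\le\gamma$ and $\|\tilde z\|_0\le3qk$. In particular, $\|P\tilde z\|\le2$.

As $z$ varies, there are at most $2^k(2N)^{3qk}$ such vectors $\tilde z$. For each, the set $J(\tilde z)=\{j:|(P\tilde z)_j|\ge\gamma/\sqrt k\}$ has size at most $4k/\gamma^2$. By (10) and the choice of $q$, with probability $1-o(1)$ the vector $z$ has squared norm at most $A\gamma$ on $J_0$ and on every one of these sets. Using $\|z'\|_1\le\sqrt k$, we then get
$$\|Pz'\|^2\le\langle P\tilde z,z'\rangle+\gamma\le2\sqrt{A\gamma}+2\gamma,\qquad\|z-z'\|\le\sqrt{A\gamma}.$$
Choose $\gamma$ small in terms of $\eta$ and $A$. □

The subspace $U$ and the family of remainders both depend on $X$. The next bound is uniform over them.

**Lemma 15 (Spread remainders average like noise).** *With probability at least $1-e^{-2L}$, a standard Gaussian $X$ has the following property. Let $U\subset\mathbb R^m$ have dimension $1\le d\le T+2$, let $r\in U$, and let $\alpha=\sum_{i\in I}\theta_i^2\ge\delta/6$. Put*
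$$f(z)=\exp\big(-\|r-P_UXz\|^2/2\sigma^2\big).$$
*If $\mathcal G$ is a set on which the probability measure proportional to $f\pi_I$ is spread, then*
$$\mathbb E_{\pi_I}[f\mathbf 1_{\mathcal G}]\le e^{O(\eta L)}\Big(\frac{\sigma^2}{\sigma^2+\alpha}\Big)^{d/2}\exp\Big\{-\frac{\|r\|^2}{2(\sigma^2+\alpha)}\Big\}.\tag{11}$$

*Proof.* We take a moment high enough to pay for a net of all subspaces.

*The event.* For each $d$, take an operator-norm net of radius $\eta\min(\sigma,1)$ in the set of $m\times d$ matrices with orthonormal columns. Its logarithmic size is at most $md\log(3/(\eta\min(\sigma,1)))=O(L^2)$, by (2) and (3). For a net point $[\tilde u\ \tilde O]$, put $h=X^\top\tilde u$ and $B=\tilde O^\top X$. These are independent standard Gaussian arrays. Let $E$ index the $\lceil L\rceil$ largest entries of $|h|$, and obtain $\bar h$ by setting them to zero. Define
$$\psi(z)=\exp\Big\{\frac12\sum_{j\in\operatorname{supp}z}\bar h_j^2-\frac{\|Bz\|^2}{4\sigma^2}\Big\}.$$

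Let $p=\lceil k\log^{3/2}N\rceil$. Call $z_1,\dots,z_p$ *separated* if each has squared distance at least $\alpha/2$ from the span of its predecessors. Put
$$M=\mathbb E_{\pi_I^{\otimes p}}\Big[\mathbf 1_{\rm separated}\prod_{i\le p}\psi(z_i)\Big].$$
For a separated tuple with Gram matrix $G$,
$$\mathbb E_B\,e^{-\sum_i\|Bz_i\|^2/4\sigma^2}=\det\Big(I+\frac G{2\sigma^2}\Big)^{-(d-1)/2}\le\Big(1+\frac\alpha{4\sigma^2}\Big)^{-p(d-1)/2}.$$
The inequality follows from Gram–Schmidt applied to the vectors $(e_i,z_i/(\sqrt2\sigma))$. Independence of the blocks and the arithmetic–geometric mean inequality give
$$\mathbb E_{\pi_I}\exp\Big\{\frac12\sum_{j\in\operatorname{supp}z}\bar h_j^2\Big\}\le\Big(\frac1{kN}\sum_{j\le n}e^{\bar h_j^2/2}\Big)^k=:Q(h).$$
Apply Markov's inequality conditionally on $h$. Outside probability $e^{-\eta Lp}$,
$$M^{1/p}\le e^{\eta L}Q(h)\big(1+\alpha/4\sigma^2\big)^{-(d-1)/2}.$$
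Since $p/L\to\infty$, this holds for all $d$, $I$, and net points outside probability $e^{-3L}$. Intersect this event with (6).

By (6), for $\ell>L$ the $\ell$th largest entry of $|h|$ is at most $\sqrt{2\log(en/\ell)}+C$. Its contribution to the sum defining $Q(h)$ is at most $(n/\ell)N^{o(1)}$. Because $n\le2kN$ and $k\le L$, summing over $\ell$ gives $Q(h)=N^{o(k)}=e^{o(L)}$. Using $d=o(L)$ and $\kappa=o(L)$, we conclude that
$$M^{1/p}\le e^{2\eta L}\Big(\frac{\sigma^2}{\sigma^2+\alpha}\Big)^{d/2}.\tag{12}$$

*The deterministic consequence.* Given $U$ and $r$, choose an orthonormal basis $[u\ O]$ of $U$ with $r=\|r\|u$, and take the nearest net point. For every real $t$,
$$\frac{(\|r\|-t)^2}{\sigma^2}+\frac{t^2}\alpha\ge\frac{\|r\|^2}{\sigma^2+\alpha}.$$
Use this with $t=\langle u,Xz\rangle$. If $\|z_E\|\le\eta$, then (6) gives $t=\langle\bar h,z\rangle+O(\eta\sqrt L)$ and $|t|=O(\sqrt L)$. Hence
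$$t^2/\alpha\le\sum_{j\in\operatorname{supp}z}\bar h_j^2+O(\eta L).$$
Also $\|O^\top Xz\|^2\ge\frac12\|Bz\|^2-O(\eta^2\sigma^2L)$. Therefore, whenever $\|z_E\|\le\eta$,
$$f(z)\le e^{O(\eta L)}\,e^{-\|r\|^2/(2(\sigma^2+\alpha))}\,\psi(z).\tag{13}$$

Draw $z_1,\dots,z_p$ independently from the spread measure on $\mathcal G$. At each draw, apply Lemma 14 to the span of the earlier draws and the coordinate vectors in $E$. With probability at least $2^{-p}$, the tuple is separated and every $z_i$ satisfies (13). Undoing the normalization gives
$$2^{-p}\big(\mathbb E_{\pi_I}[f\mathbf 1_{\mathcal G}]\big)^p\le\Big(e^{O(\eta L)}e^{-\|r\|^2/(2(\sigma^2+\alpha))}\Big)^pM.$$
Take $p$th roots and apply (12). □

*Proof of Proposition 5.* The event is open in the fits. After fixing the seed, Lemma 11 reduces the claim to regular procedures.

Divide $(\varepsilon^2,9\varepsilon^2)$ into at most $1/\eta$ intervals of length at most $\eta$. Fix one interval. Given $H$, let $\mathcal F$ be the set of targets whose value of $x$ lies in that interval and which satisfy (9) for all parts. By Lemma 13,
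$$\mathbb P\{\beta\in\mathcal F\}\le e^{O(\eta L)}\,\mathbb E_{\mathbb Q}Y,\qquad Y=\sum_{\beta\in\mathcal F}\pi(\beta)\Lambda(\beta)\Gamma(\beta),$$
and the failure of (9) adds at most $e^{-cL}$ to the probability we want to bound. Taking $w=\beta$ in (9) shows that $Y\le e^L$ always. The exceptional event of Lemma 15 thus contributes at most $e^{-L}$ to $\mathbb E_{\mathbb Q}Y$. Work outside that event, and assume $\mathcal F$ is nonempty.

Let $\Omega(w)$ be the sum of $\pi(\beta)\Lambda(\beta)$ over the $\beta\in\mathcal F$ that have $w$ as a part. Choose $w$ to maximize $\Omega(w)N^{\eta\|w\|_0}$. Put $\omega=\|w\|^2$, and let $I$ index the blocks that $w$ does not use. Maximality has two consequences. First, $\Omega(0)\le e^{O(\eta L)}\Omega(w)$. Second, the probability measure proportional to $\Lambda(w+z)\pi_I(z)$ on $\mathcal G=\{z:w+z\in\mathcal F\}$ is spread. Since $\|w\|_0\ge\omega k_{\rm eff}$, the prior probability that $w$ is a part of $\beta$ is at most $e^{-\omega L+o(L)}$. Therefore
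$$\Omega(0)\le e^{-\omega L+O(\eta L)}\,\mathbb E_{\pi_I}[\Lambda(w+z)\mathbf 1_{\mathcal G}].\tag{14}$$
The values of $\Gamma$ on $\mathcal F$ agree within a factor $e^{O(\eta L)}$.

If $\omega\ge1-\delta/6$, apply (9) to each full target in (14). This gives $Y\le e^{-\delta L/6+O(\eta L)}$.

Otherwise, apply Lemma 15 with $r=P_U(y-Xw)$ and $\alpha=1-\omega$. It bounds the expectation in (14) by $e^{O(\eta L)}\Lambda(w)$. By Lemma 14, some $z\in\mathcal G$ has $\|P_Vz\|\le\eta$. Inequality (9) for the target $w+z$ and its part $w$ now gives
$$Y\le e^{-\omega\delta L/3+O(\eta L)}.$$
The same target shows that $\sqrt\omega\ge\|P_Vw\|\ge\varepsilon-\eta\ge\varepsilon/2$.

In both cases $Y\le e^{-\delta\varepsilon^2L/12+O(\eta L)}$. Choose $\eta$ small enough and sum over the intervals. □

## C MAGNITUDE PROFILES AND DENSE TAILS

*Proof of Theorem 8, part 1.* The hypothesis gives $m\ge m_1\ge2L$. Starting from $u_0=1$, define
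$$\nu_t=\frac{2(\sigma^2+u_t)\log(n/k)}m,\qquad u_{t+1}=\max\Big\{\tau_j+\frac\varepsilon2,\ \sum_{i:\,\theta_i^2<(1+\delta/2)\nu_t}\theta_i^2\Big\}.$$
If the first index $i$ in this sum is below $j$, then $m\ge(1+\delta)m_i$ implies
$$\sigma^2+\tau_i\le\frac{1+\delta/2}{1+\delta}\,(\sigma^2+u_t).$$
Otherwise the sum is at most $\tau_j$. Thus $u_t$ reaches $\tau_j+\varepsilon/2$ within $O(\delta^{-1}\log(2/\varepsilon))$ steps. Throughout, $\nu_t$ is of order $1/k$.

Start at $b_0=0$. Obtain $b_{t+1}$ from $b_t+X^\top(y-Xb_t)/m$ by keeping the entries whose square is at least $(1+\delta/4)\nu_t$. Each step costs one fit. We claim that $b_t$ is $2k$-sparse and within $o(1)$ of a part $w_t$ of $\beta$ with $\|\beta-w_t\|^2\le u_t+o(1)$.

Assume the claim at step $t$. By Lemma 10 and (6), the vector being thresholded is $\beta+e+e''$, where $e_S=0$, $\|e\|_\infty^2\le(1+o(1))\nu_t$, and $e''$ has norm $o(1)$ on every set of $3k$ coordinates. Keeping an inactive coordinate requires an entry of $e''$ of order at least $k^{-1/2}$. So does dropping an active coordinate with $\theta_i^2\ge(1+\delta/2)\nu_t$. There are therefore $o(k)$ such coordinates, and they contribute $o(1)$ in norm. Let $w_{t+1}$ be the part of $\beta$ on the kept coordinates. This proves the claim and part 1. □

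*Proof of Theorem 8, part 2.* We may assume $\tau_j\ge\varepsilon$. Reveal the part $w$ carrying $\theta_1,\dots,\theta_{j-1}$. Then
$$y'=\frac{y-Xw}{\sqrt{\tau_j}}=X\beta'+\frac{\sigma}{\sqrt{\tau_j}}\xi,\qquad\beta'=\frac{\beta-w}{\sqrt{\tau_j}}.$$
The conditional law of $\beta'$ is a mixture of block priors. Its sparsity lies between $\varepsilon k/A$ and $k$, and its effective sparsity is $\tau_j/\theta_j^2\ge\varepsilon k/A$. Hence (2) holds for the new problem with a larger constant.

A procedure for $(X,y')$ can simulate the original one. One extra fit reveals $Xw$ and $X^\top Xw$, and every other fit corresponds to a translated and rescaled penalty. The hypotheses $m\le(1-\delta)m_j$ and $\kappa T=o(L)$ imply (3) for the new problem. By Theorem 3, $\widehat\beta-w$ is asymptotically orthogonal to $\beta-w$. Therefore $\|\widehat\beta-\beta\|^2\ge\tau_j-o(1)$ with probability tending to one. □

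*Proof of Corollary 9.* Given $(X,\beta)$, the observations have law $N(X\beta,\sigma^2G)$ with $G=XX^\top/n$. Since $m/n\to0$, we have $\|G-I\|=o(1)$ with probability tending to one. On that event, the likelihood ratio against $N(X\beta,\sigma^2I)$ has second moment
$$\det\big(I-(G-I)^2\big)^{-1/2}=e^{o(L)}.$$
By Cauchy–Schwarz and Theorem 3, the probability that $|\langle\widehat\beta,\beta\rangle|>\varepsilon\|\widehat\beta\|$ is at most $o(1)+e^{o(L)}e^{-cL/2}$, which tends to zero. □
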